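\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\p}{{\rm p}}
\newcommand{\e}{{\rm e}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\tilde r}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\allowdisplaybreaks

\title{Underway Docking of Underactuated Surface Vessels in Finite Time,\\ with the Whole Hull Arriving from Astern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krsti\'c and Pettersen obtained exponential docking of a ship without sway actuation to a leader that keeps a positive speed and limits its maneuvers. Their direction of arrival is guaranteed for an auxiliary point that is not fixed to the hull. For the same model, with equal hulls and exact measurements, we obtain docking in finite time, with every point of the hull arriving from astern. The leader needs only bounded speeds and bounded Lipschitz accelerations, so it may turn hard, stop, or reverse. A discontinuous static time-invariant feedback, tuned to a known bound on the leader's motion, docks from every initial state. A controller with a timer needs no such knowledge, docks within any prescribed time, and bounds the state and input errors by a class-$\mathcal K_\infty$ function of the physical initial error. The lateral and heading errors vanish as the power $1+\alpha$ of the range, for any chosen $\alpha<1/2$. The value $\alpha=1/2$ is impossible in finite-time docking to a turning leader with continuous surge force. Behind a leader in a slalom, no motion with a bounded exponential closing rate brings the whole hull in from astern.
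\end{abstract}

\section{Introduction}

\citet{kp} designed a feedback under which a ship without sway actuation converges exponentially to another ship under way. For the same ship model, this paper takes up two tasks that remain after their result: completing the docking at a finite time, and controlling the direction from which the hull itself comes in.

\paragraph{Arrival of a hull.}
A vessel that enters a stern ramp or a funnel has to bring its bow and its stern in along the same line. A heading error $\theta$ displaces two points of the keel sideways, relative to each other, by about $\theta$ times the distance between them. If $\theta$ is proportional to the remaining range, the two points reach their berths from different directions, however small the range is. The whole hull arrives from astern only if both the lateral offset and the heading error vanish faster than the range.

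\paragraph{What docking of a hull requires.}
We ask for four properties:
(D1) the errors in position, heading, and the three speeds reach zero at a finite time and stay there;
(D2) every point of the hull arrives from astern, along the leader's keel line;
(D3) the leader's motion is bounded, but is subject to no minimum speed, no excitation condition, and no smallness condition; and
(D4) the only inputs are a bounded surge force and a bounded yaw moment, computed without preview of the leader's motion.

\paragraph{Docking of zero-sideslip points: (D4), but not (D1)--(D3).}
The closest result is Theorem~3 of \citet{kp}. It steers the zero-sideslip point of \citet{pk}, whose location relative to the hull changes with the speeds. That point arrives from astern, and all errors decay exponentially, with a guaranteed rate below the sway damping rate of the hull. The leader's surge speed must stay above a positive bound that grows with its yaw rate and its acceleration. In a steady turn the heading error is proportional to the distance between the zero-sideslip points \citep[Proposition~1]{kp}; Section~\ref{sec:limits} explains what this means for (D2). For a target at rest, the arrival direction of the pivot point is treated in \citet[Proposition~2]{pk}.

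\paragraph{Tracking and guidance: convergence, but not (D1) or (D2).}
The trackers of \citet{djp}, \citet{lefeber} and \citet{ma} give asymptotic convergence to a reference ship and leave the arrival direction open. \citet{bl} shape the approach by moving a virtual target, for a leader on a straight course.

\paragraph{Finite-time designs: (D1) in part.}
\citet{acp} stabilize the unicycle and the slider at an equilibrium in small time, with no requirement on direction. \citet{wk} obtain finite-time directional capture of a moving unicycle, by a pursuer that is still faster than its target at capture.

\paragraph{Gap.}
We know of no design that has (D1) and (D2) behind a maneuvering leader. The two properties are linked: by Proposition~\ref{prop:limits}, there are leaders for which (D2) is incompatible with any bounded exponential closing rate.

\paragraph{Contributions.}
The results are for the exact model of \citet{kp}, exact measurements, and a leader with the follower's hull, bounded speeds, and bounded Lipschitz accelerations.
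\begin{itemize}
\item \emph{A docking model that is independent of the leader.} We normalize the lateral errors by the time to go and the closing speed. Up to a small remainder, they then obey a controllable linear system whose coefficients do not involve the leader. This gives a static feedback that docks in finite time from an invariant corridor astern of the leader (Theorem~\ref{thm:final}).

\item \emph{Global finite-time docking of the whole hull.} Properties (D1)--(D4) hold from every initial state under a discontinuous static time-invariant feedback that uses a known bound on the leader's motion (Theorem~\ref{thm:static}). With a timer, the bound need not be known, docking occurs within any prescribed time, and a stability estimate holds in the physical error (Theorem~\ref{thm:timer}).

\item \emph{The limiting order of arrival.} The lateral and heading errors are of order $1+\alpha$ in the range, for any chosen $\alpha<1/2$. In finite-time docking to a turning leader with continuous surge force, no controller attains $\alpha=1/2$ (Proposition~\ref{prop:limits}).

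\item \emph{Offset point and different hull.} Whenever the virtual leader of \citet{kp} is regular, as it is under the hypotheses of their Theorem~4 for force inputs, docking at the offset point also takes finite time (Corollary~\ref{cor:offset}).
\end{itemize}
Remark~\ref{rem:cost} states what these improvements cost.

\subsection*{Nomenclature}

\begin{tabular}{@{}ll@{}}
$\p,\ \e$ & Follower; leader.\\
$u,\ v,\ r$ & Surge speed, sway speed, yaw rate; a tilde denotes follower minus leader.\\
$x,\ y,\ \theta$ & Position and heading of the follower in the leader's frame.\\
$E,\ B$ & Docking error; bound on the leader's motion.\\
$w,\ s,\ q$ & Closing speed $\dot x$; time to go; exponent of the approach.\\
$a,\ b$ & Assigned relative accelerations $\ddot x$ and $\ddot\theta$.\\
$Z,\ W$ & Normalized lateral error; its size.\\
$\sigma,\ \cC_\eps$ & Saturated range $|x|/(1+|x|)$; approach corridor.
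\end{tabular}

\medskip\noindent
Units of length and time are fixed, and all quantities are treated as numbers.

\section{Ship model, docking error and arrival from astern}\label{sec:model}

Each ship is described at its pivot point. The follower obeys
\begin{equation}
\dot u_\p=f_u+\tau_u,\qquad
\dot v_\p=Y_0v_\p+X(u_\p)\,r_\p,\qquad
\dot r_\p=f_r+\tau_r,
\label{eq:ship}
\end{equation}
where $X(u)=X_0+X_1u$, the functions $f_u,f_r$ depend on $(u_\p,v_\p,r_\p)$, and $\tau=(\tau_u,\tau_r)$ is the input. The leader's input is
$\tau^\e=\bigl(\dot u_\e-f_u(u_\e,v_\e,r_\e),\ \dot r_\e-f_r(u_\e,v_\e,r_\e)\bigr)$.

\begin{assumption}\label{as:hull}
$X_1<0$, the functions $f_u$, $f_r$ are continuously differentiable, and the leader obeys the same sway equation, $\dot v_\e=Y_0v_\e+X(u_\e)r_\e$.
\end{assumption}

\begin{assumption}\label{as:leader}
For some $B\ge1$, the signals $u_\e,v_\e,r_\e,\dot u_\e,\dot r_\e$ are bounded in magnitude by $B$, and $\dot u_\e,\dot r_\e$ are Lipschitz in time with constant $B$.
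\end{assumption}

The hypotheses of \citet[Theorem~3]{kp} imply both assumptions. Here $B$ is arbitrary, and no sign is imposed on $u_\e$ or $Y_0$.

Let $(x,y)$ be the position of the follower's pivot point in the leader's frame, so that $x<0$ is astern. Let $\theta\in\mathbb R$ be the heading error. The docking error is $E=(x,y,\theta,\tu,\tv,\tr)$, and
\begin{subequations}\label{eq:err}
\begin{align}
\dot x&=w:=r_\e y+u_\p\cos\theta-v_\p\sin\theta-u_\e,\label{eq:x}\\
\dot y&=-r_\e x+u_\p\sin\theta+v_\p\cos\theta-v_\e,\label{eq:y}\\
\dot{\tv}&=Y_0\tv+X(u_\e)\,\tr+X_1\tu\,(r_\e+\tr),\qquad\dot\theta=\tr.\label{eq:v}
\end{align}
\end{subequations}
The follower measures $E$ and the present values of the five signals in Assumption~\ref{as:leader}. For $|\theta|<\pi/2$, the inputs
\begin{subequations}\label{eq:assign}
\begin{align}
\tau_u&=-f_u+\frac{a+\dot u_\e-\dot r_\e y-r_\e\dot y+\dot v_\p\sin\theta+(u_\p\sin\theta+v_\p\cos\theta)\,\tr}{\cos\theta},\label{eq:tauu}\\
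\tau_r&=-f_r+\dot r_\e+b,\label{eq:taur}
\end{align}
\end{subequations}
with $\dot y$ and $\dot v_\p$ taken from \eqref{eq:y} and \eqref{eq:ship}, give $\ddot x=a$ and $\ddot\theta=b$. There is a $\kappa_0\in\mathcal K_\infty$, depending on $B$ and the hull, such that
\begin{equation}
|\tau-\tau^\e|\le2|a|+|b|+\kappa_0(|E|)\qquad\text{for }|\theta|\le1 .
\label{eq:inputs}
\end{equation}
Once $E=0$, the input $\tau=\tau^\e$ keeps $E=0$.

\begin{definition}[Arrival from astern]\label{def:arrival}
Let $E(t)\to0$ as $t\uparrow T\le\infty$. The hull \emph{arrives from astern} if $x(t)<0$ for $t$ near $T$ and $|y|+|\theta|=o(|x|)$ as $t\uparrow T$. It arrives \emph{with order $\alpha>0$} if, in addition, $|y|+|\theta|=O(|x|^{1+\alpha})$.
\end{definition}

The hull point with body coordinates $z\in\mathbb R^2$ is displaced from its berth by $(x,y)+({\rm Rot}(\theta)-I)z$. Under Definition~\ref{def:arrival}, the direction of this vector tends to $(-1,0)$, uniformly over the hull. With order $\alpha$, the angular deviation is $O(|x|^\alpha)$.

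In place of $\tv$ we use
\begin{equation}
\xi=\tv-X(u_\e)\,\theta-X_1r_\e x .
\label{eq:xi}
\end{equation}
The lateral motion then obeys (Appendix~\ref{app:lateral})
\begin{subequations}\label{eq:lat}
\begin{align}
\dot y&=\xi+c_1x+c_2\theta+w\theta+N_y,\\
\dot\xi&=Y_0\xi-X_1r_\e^2y+g_1x+g_2\theta+X_1w\tr+N_\xi,
\end{align}
\end{subequations}
where
\begin{equation}
\begin{aligned}
c_1&=(X_1-1)r_\e,& g_1&=X_1(Y_0r_\e-\dot r_\e),\\
c_2&=u_\e+X(u_\e),& g_2&=Y_0X(u_\e)+X_1(r_\e v_\e-\dot u_\e).
\end{aligned}
\label{eq:coef}
\end{equation}
The remainders $N_y$, $N_\xi$, given in \eqref{eq:N}, vanish when $\theta=\tr=0$. We write $\bar g_i=g_i-\dot c_i$. All of $c_i,g_i,\bar g_i$ are computed from measured signals, and they are bounded and Lipschitz in time.

\section{Final approach}\label{sec:final}

The heading acts on \eqref{eq:lat} through $c_2\theta$ and $g_2\theta$, but the leader can make both coefficients vanish. It also acts through $w\theta$ and $X_1w\tr$, which depend on the follower's own closing speed. We steer with the second pair and absorb the first into the coordinates.

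\subsection{Model normalized by the time to go}

Fix $\alpha\in(0,1/2)$ and choose $q$ with
\begin{equation}
2<q\le\frac{3}{1+\alpha},\qquad qX_1\ne-1 .
\label{eq:q}
\end{equation}
For $x<0$ and $w>0$, define the time to go and the surge law by
\begin{equation}
s=-\frac{q\,x}{w},\qquad a=-(q-1)\frac ws .
\label{eq:surge}
\end{equation}
Then $\dot s=-q+qxa/w^2=-1$. With the subscript $0$ for initial values,
\begin{equation}
x=x_0\,(s/s_0)^q,\qquad w=w_0\,(s/s_0)^{q-1}.
\label{eq:profile}
\end{equation}
This is braking at a constant rate of change of the time to contact \citep{lee}. Since $q>2$, the relative acceleration tends to zero. Since $q<3$, its derivative eventually exceeds the bound on the leader's jerk.

For functions $I_1,I_2,\varphi_1,\varphi_2$, let
\begin{equation}
\hat\xi=\xi-g_1I_1-g_2\varphi_1,\qquad
\hat y=y-c_1I_1-c_2\varphi_1-\bar g_1I_2-\bar g_2\varphi_2 .
\label{eq:hat}
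\end{equation}
If these functions are successive integrals of $x$ and of $\theta$,
\begin{equation}
\dot I_1=x,\quad\dot I_2=I_1,\qquad\dot\varphi_1=\theta,\quad\dot\varphi_2=\varphi_1,
\label{eq:chain}
\end{equation}
then \eqref{eq:lat} gives, almost everywhere,
\begin{subequations}\label{eq:hatdot}
\begin{align}
\dot{\hat\xi}&=X_1w\tr+d_\xi,& d_\xi&=Y_0\xi-X_1r_\e^2y-\dot g_1I_1-\dot g_2\varphi_1+N_\xi,\\
\dot{\hat y}&=\hat\xi+w\theta+d_y,& d_y&=-\dot{\bar g}_1I_2-\dot{\bar g}_2\varphi_2+N_y .
\end{align}
\end{subequations}
Under \eqref{eq:surge}, the first two equations of \eqref{eq:chain} are solved by the functions of the state
\begin{equation}
I_1=-\frac{x\,s}{q+1},\qquad I_2=\frac{x\,s^2}{(q+1)(q+2)} .
\label{eq:I}
\end{equation}
With this choice, the normalized lateral error
\begin{equation}
Z=\Bigl(\frac{\varphi_2}{s^2},\ \frac{\varphi_1}{s},\ \theta,\ s\tr,\ \frac{\hat\xi}{w},\ \frac{\hat y}{sw}\Bigr)^{\!\top}
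\label{eq:Z}
\end{equation}
satisfies, by $\dot s=-1$ and $s\dot w=-(q-1)w$,
\begin{equation}
s\dot Z=AZ+e_4\,s^2b+d,\qquad
A=\begin{pmatrix}
2&1&0&0&0&0\\
0&1&1&0&0&0\\
0&0&0&1&0&0\\
0&0&0&-1&0&0\\
0&0&0&X_1&q-1&0\\
0&0&1&0&1&q
\end{pmatrix},
\label{eq:normal}
\end{equation}
where $e_4$ is the fourth unit vector and $d=(0,0,0,0,\,s\,d_\xi/w,\,d_y/w)^\top$. The leader enters only through $d$.

\begin{lemma}[Controllability]\label{lem:ctrb}
Under \eqref{eq:q} and $X_1<0$, the pair $(A,e_4)$ is controllable. Hence there are a row vector $K$ and a symmetric matrix $P\succeq I$ with
\begin{equation}
(A+e_4K)^\top P+P(A+e_4K)\preceq-8P .
\label{eq:lmi}
\end{equation}
\end{lemma}

We fix such $K$ and $P$. They depend only on $q$ and $X_1$.

\subsection{Control law and stability estimate (Theorem \ref{thm:final})}

The feedback does not integrate $\varphi_1$ and $\varphi_2$. It selects them at each instant by least squares. With $\zeta=(\varphi_2/s^2,\varphi_1/s)^\top$, equation \eqref{eq:Z} reads $Z=Z^\circ+G\zeta$, where $Z^\circ$ is the value at $\varphi_1=\varphi_2=0$ and
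\[
G^\top=\begin{pmatrix}1&0&0&0&0&-\bar g_2s/w\\ 0&1&0&0&-g_2s/w&-c_2/w\end{pmatrix}.
\]
With $|Z|_P=(Z^\top PZ)^{1/2}$, let
\begin{equation}
Z^\ast=Z^\circ-G(G^\top PG)^{-1}G^\top PZ^\circ,\qquad
W=|Z^\ast|_P=\min_\zeta|Z^\circ+G\zeta|_P .
\label{eq:proj}
\end{equation}
The final-approach law is \eqref{eq:assign} with
\begin{equation}
a=-(q-1)\frac ws,\qquad b=\frac{KZ^\ast}{s^2}.
\label{eq:law}
\end{equation}
On $\{x<0,\ w>0,\ |\theta|<\pi/2\}$, these $a$ and $b$ are smooth functions of the measurements, and they do not depend on $B$. The approach corridor is
\begin{equation}
\cC_\eps=\bigl\{E:\ x<0,\ \ w>0,\ \ s^3\le\eps^2\sigma,\ \ W\le\eps\sigma\bigr\},\qquad\sigma=\frac{|x|}{1+|x|}.
\label{eq:corridor}
\end{equation}
It depends on time only through the leader's measured signals.

\begin{theorem}[Finite-time docking from the corridor]\label{thm:final}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold. There are $\eps^\ast\in(0,1/2]$ and $C>0$, depending only on $X_0,X_1,Y_0,q,K,P,B$, with the following property. If $0<\eps\le\eps^\ast$ and $E(t_0)\in\cC_\eps$, then the solution under \eqref{eq:law} exists and is unique on $[t_0,T)$, where $T=t_0+s_0$. It stays in $\cC_\eps$, obeys \eqref{eq:profile} with $s=T-t$, and satisfies
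\begin{subequations}\label{eq:claims}
\begin{align}
|y|+|\theta|&\le C\,\eps^{2/3}\,|x|\,(x/x_0)^\alpha,\label{eq:claim1}\\
|E|+|a|+|b|&\le C\,\frac{w_0}{s_0}\,(s/s_0)^{q-2}.\label{eq:claim2}
\end{align}
\end{subequations}
In particular, $E\to0$ and $\tau-\tau^\e\to0$ as $t\uparrow T$, and the hull arrives from astern with order $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:final}. In the corridor $x$ increases monotonically to zero. By \eqref{eq:claim1}, for small $\eps$ each hull point stays in a narrow cone astern of its berth throughout the approach.

\section{Underway docking by static feedback (Theorem \ref{thm:static})}\label{sec:static}

Outside the corridor, the follower aligns its heading, drops astern, and then comes ahead. For gains $\ell,\Omega>0$, let
\begin{gather*}
H=\sqrt{\theta^2+(\theta+\tr)^2},\qquad p=\frac w\Omega,\qquad R=\sqrt{x^2+p^2},\qquad n=\sqrt{y^2+\xi^2+\ell^2},\\
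\cS=\bigl\{E:\ x<0,\ \ -2\le\lambda\le1,\ \ n\le\ell\,(3+\lambda)R\bigr\},\qquad\lambda=p/|x| .
\end{gather*}
The feedback is $\tau=\tau^\e$ at $E=0$, and \eqref{eq:law} on $\cC_\eps$. At all other states it is \eqref{eq:taur} with $b=-2\theta-2\tr$, together with
\begin{subequations}\label{eq:entry}
\begin{align}
\tau_u&=-f_u+\dot u_\e-\tu&&\text{if }H>1/\Omega,\label{eq:align}\\
a&=-\Omega^2\bigl(p+|x+p|+n\bigr)&&\text{if }H\le1/\Omega,\ E\notin\cS,\label{eq:drop}\\
a&=-\Omega^2x&&\text{if }H\le1/\Omega,\ E\in\cS,\label{eq:ahead}
\end{align}
\end{subequations}
where $a$ is assigned by \eqref{eq:tauu}. A solution of this switched system is a continuous function for which time splits, locally finitely, into intervals $[t_i,t_{i+1})$ on each of which the state stays in one of the five regions and obeys that region's equation.

\begin{theorem}[Global finite-time docking by static feedback]\label{thm:static}
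Let Assumptions \ref{as:hull} and \ref{as:leader} hold, and let $0<\eps\le\eps^\ast$. There are $\ell^\ast\in(0,1/4]$ and $C_1\ge1$, depending only on $\eps$ and the data listed in Theorem~\ref{thm:final}, such that for $0<\ell\le\ell^\ast$ and $\Omega\ge4C_1/\ell$ the following holds. From every $E(0)\in\mathbb R^6$, the solution exists for all $t\ge0$, is unique, switches at most four times, and has bounded inputs. There is a time $T$ with
\begin{equation}
E(t)=0\quad\text{for all }t\ge T,\qquad T+\sup_{t\ge0}|E(t)|\le\gamma(|E(0)|),
\label{eq:sclaim}
\end{equation}
where the nondecreasing function $\gamma$ depends on the leader only through $B$. If $E(0)\ne0$, the hull arrives from astern with order $\alpha$ at time $T$.
\end{theorem}

The proof is in Appendix~\ref{app:static}. The estimate \eqref{eq:sclaim} is not Lyapunov stability, since a small error outside the corridor can start a full new approach. The next section removes this defect, and also the need to know $B$.

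\section{Underway docking within a prescribed time (Theorem \ref{thm:timer})}\label{sec:timer}

We now scale the entry maneuver to the error. An \emph{attempt} has a duration $D>0$ and parameters $\Gamma\ge1$ and $0<h_0\le\min\{1,D/4\}$. With time counted from its start, and $E(0)\ne0$, it has three stages.

\emph{Alignment.} On $[0,D/2]$, the inputs assign $\dot u_\p$ and $\dot r_\p$ so that
\begin{equation}
\tu=\Bigl(1-\frac{2t}{D}\Bigr)\tu(0),\qquad
\theta=\Bigl(1-\frac{2t}{D}\Bigr)^2\Bigl[\theta(0)+\Bigl(\tr(0)+\frac{4\theta(0)}{D}\Bigr)t\Bigr].
\label{eq:stage1}
\end{equation}
At time $D/2$ the controller stores
\begin{equation}
\varrho=|E(0)|+|E(D/2)|,\qquad L=\Gamma\bigl(\varrho+\sqrt\varrho\bigr),\qquad h=h_0\min\{1,\varrho^{1/5}\}.
\label{eq:scale}
\end{equation}
It then keeps $\tu=\theta=0$ until $t_1=D-2h$.

\emph{Entry.} On $[t_1,t_2]$, with $t_2=D-h$, it applies $b=0$ and $a=\Pi^{(4)}$. Here $\Pi$ is the polynomial of degree at most seven with
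\begin{equation}
(\Pi,\dot\Pi,\ddot\Pi,\dddot\Pi)=
\begin{cases}
\bigl(0,\ 0,\ x(t_1),\ w(t_1)\bigr)&\text{at }t_1,\\[2pt]
\Bigl(-\dfrac{Lh^2}{(q+1)(q+2)},\ \dfrac{Lh}{q+1},\ -L,\ \dfrac{qL}{h}\Bigr)&\text{at }t_2.
\end{cases}
\label{eq:hermite}
\end{equation}
Thus $x=\ddot\Pi$, and at $t_2$ one has $x=-L$ and $s=h$.

\emph{Final approach.} From $t_2$ it applies \eqref{eq:law}. The attempt is \emph{aborted} at the first time in $[t_2,D)$, if any, at which $W\ge\sigma$.

Appendix~\ref{app:timer} gives parameters $\Gamma(B,D)$ and $h_0(B,D)$ for which no leader with bound $B$ causes an abort. Given a deadline $\bar T>0$, the controller runs attempts $j=1,2,\dots$ with $D=2^{-j}\bar T$ and the parameters $\Gamma(j,D)$, $h_0(j,D)$. Each abort starts the next attempt. After a completed attempt, or if the initial error is zero, it applies $\tau=\tau^\e$.

\begin{theorem}[Stable docking within a prescribed time]\label{thm:timer}
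Let Assumption~\ref{as:hull} hold, and let $\bar T>0$ and $\alpha\in(0,1/2)$. The controller above does not depend on $B$. For every $B\ge1$ there is a $\kappa\in\mathcal K_\infty$ such that the following holds for every leader satisfying Assumption~\ref{as:leader} with this $B$ and every $E(0)\in\mathbb R^6$. The solution exists for all $t\ge0$ and is unique, and there is a $T<\bar T$ with
\begin{subequations}\label{eq:tclaim}
\begin{align}
E(t)=0,\quad\tau(t)&=\tau^\e(t)&&\text{for all }t\ge T,\label{eq:tclaim1}\\
|E(t)|+|\tau(t)-\tau^\e(t)|&\le\kappa(|E(0)|)&&\text{for all }t\ge0.\label{eq:tclaim2}
\end{align}
\end{subequations}
The inputs are piecewise continuous, and continuous at $T$. If $E(0)\ne0$, the hull arrives from astern with order $\alpha$ at time $T$.
\end{theorem}

The proof is in Appendix~\ref{app:timer}. By \eqref{eq:tclaim}, for every $\nu>0$,
\[
|E(t)|+|\tau(t)-\tau^\e(t)|\le e^{\nu\bar T}\kappa(|E(0)|)\,e^{-\nu t}.
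\]
This is a $\kappa$-exponential estimate with an arbitrary rate, in the physical error. The estimate of \citet{kp} is in terms of a normalized error that contains a bearing divided by a range, and that error can be arbitrarily large while $E$ is small. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.36\textwidth}p{0.37\textwidth}@{}}
\toprule
&\citet[Theorem~3]{kp}&Theorems \ref{thm:static} and \ref{thm:timer}\\
\midrule
Leader&$u_\e\ge u_m>0$; yaw rate and acceleration limited in terms of $u_m$&Any bound $B$; may stop or reverse\\
Highest derivatives measured&$\dddot u_\e$, $\ddot r_\e$&$\dot u_\e$, $\dot r_\e$\\
Initial states&Distinct zero-sideslip points&All\\
Convergence&Rate $\nu<\min\{Y_0/X_1,-Y_0\}$&Finite time; within any $\bar T$ in Theorem~\ref{thm:timer}\\
Arrival from astern&Zero-sideslip point&Every point of the hull\\
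Stability estimate&Normalized error&Physical error, in Theorem~\ref{thm:timer}\\
Controller&Static, without switching&Static and switched, with $B$ known; or with a timer, with $B$ unknown\\
\bottomrule
\end{tabular}
\caption{Docking with surge force and yaw moment inputs.}
\label{tab}
\end{table}

\begin{remark}[Costs and scope]\label{rem:cost}
\rm The controllers switch, and the first two stages of an attempt follow precomputed relative motions. The entry maneuvers can be large and fast, whereas the design of \citet{kp} saturates the commanded closing speed at long range. In the final approach the inputs are bounded, but the feedback gains and the rate of change of the surge force are not. Noise, model error, actuator limits, and collision avoidance outside the corridor are not treated. We claim no bound on the normalized error of \citet{kp}, which is built on the zero-sideslip points.
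\end{remark}

\section{Limits on arrival at turning leader}\label{sec:limits}

Let $\rho$ and $\rho_a$ be the distances between the pivot points and between the zero-sideslip points. Proposition~1 of \citet{kp} shows that, under their feedback and in a steady turn, $\theta/\rho_a$ tends to a nonzero constant. If their range gain is below $\min\{Y_0/X_1,-Y_0\}$, it also shows that $\rho/\rho_a$ stays bounded. Then $|\theta|/\rho$ stays away from zero, and the hull does not arrive from astern in the sense of Definition~\ref{def:arrival}. The next result gives two limits that apply to every controller, with or without preview.

\begin{proposition}[Limits on arrival from astern]\label{prop:limits}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold. Consider any motion of the follower with bounded $\dot u_\p$ in which the hull arrives from astern at $T\le\infty$.
\begin{enumerate}
\item[(a)] If $T<\infty$, $r_\e(T)\ne0$, and $\tau_u-\tau_u^\e\to0$ as $t\uparrow T$, then $\limsup_{t\uparrow T}|y|/|x|^{3/2}=\infty$.
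\item[(b)] If $T=\infty$ and $r_\e(t)=r_0\cos\omega t$ with $r_0\ne0$ and $\omega>0$, then $\limsup_{t\to\infty}|\dot x|/|x|=\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. By (a), the range $\alpha<1/2$ in Theorems \ref{thm:final} and \ref{thm:timer} cannot be enlarged. By (b), a controller that brings the whole hull in from astern behind a leader in a slalom cannot close at a bounded exponential rate.

\section{Finite-time docking with offset and different hull}\label{sec:offset}

Now let the leader have any hull, and let a point fixed to it have velocity components $(u_o,v_o)$ in its frame. We use the virtual leader of \citet[Definition~2]{kp}. Its pivot point is at the docking point, and its heading exceeds the leader's by an angle $\eta$, where
\begin{equation}
\begin{gathered}
u_d=u_o\cos\eta+v_o\sin\eta,\qquad v_d=-u_o\sin\eta+v_o\cos\eta,\qquad r_d=r_\e+\dot\eta,\\
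\bigl(u_d+X(u_d)\bigr)\dot\eta=\dot v_o\cos\eta-\dot u_o\sin\eta-Y_0v_d-X(u_d)\,r_\e .
\end{gathered}
\label{eq:vl}
\end{equation}

\begin{corollary}[Finite-time offset docking]\label{cor:offset}
Let $X_1<0$, and let $f_u,f_r$ be continuously differentiable. Let $u_o$, $v_o$ with their first two derivatives, and $r_\e$ with its first derivative, be measured, bounded and Lipschitz. Let \eqref{eq:vl} have a solution on $[0,\infty)$ along which $|u_d+X(u_d)|$ is bounded away from zero. Then Theorems \ref{thm:final}--\ref{thm:timer} hold with the virtual leader in place of the leader. The error $E$, the bound $B$, and the direction astern then refer to the virtual leader.
\end{corollary}

\begin{proof}
Differentiating $v_d$ and using \eqref{eq:vl} gives $\dot v_d=Y_0v_d+X(u_d)r_d$, so Assumption~\ref{as:hull} holds. The last equation of \eqref{eq:vl} and its derivative show that $\dot\eta$ and $\ddot\eta$ are bounded, Lipschitz, and computable from $\eta$ and the measurements. The same is then true of $u_d,v_d,r_d,\dot u_d,\dot r_d$, so Assumption~\ref{as:leader} holds.
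\end{proof}

The hypotheses of \citet[Theorem~4]{kp} for force inputs supply this regularity, and their Lemma~1 gives a global $\eta$ with $u_d+X(u_d)$ above a positive constant. The corollary therefore covers that case.

\section{Conclusions}

In the model \eqref{eq:ship}, a ship without sway actuation can dock in finite time, with its whole hull arriving from astern, to any leader of the same hull with bounded speeds and bounded Lipschitz accelerations. The lateral control authority comes from the follower's own braking, so nothing has to be assumed about the leader's forward speed. The design draws on four lines of work.

\paragraph{Directional underway docking.}
The problem, the model, the use of a saturated range, and the virtual leader are from \citet{kp}. We do not use the zero-sideslip point. Its reduction leaves the surge and sway errors to decay at the hull's own rates, whereas here the sway error is among the controlled states.

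\paragraph{Time to contact.}
The braking law \eqref{eq:surge} is due to \citet{lee} and has been used for docking and landing of rotorcraft \citep{kendoul}. The new observation is that, for $2<q<3$ and $qX_1\ne-1$, it makes the lateral motion of the ship controllable uniformly over the leader's motion.

\paragraph{Normalization by a vanishing quantity.}
Dividing states by a converging variable goes back to \citet{astolfi} and, for ships, to \citet{reyhanoglu}. It appears as range normalization in \citet{bike}, and as scaling by the remaining time in \citet{song}. Obtaining controllability from a motion of one's own choosing is the idea of the return method \citep{coron}. What we add is the change of variables \eqref{eq:hat}, which removes the leader from the normalized model up to a small remainder.

\paragraph{From dynamic to static feedback.}
The elimination of controller states by means of a quadratic Lyapunov function is known from robust control \citep{rotea}. In \eqref{eq:proj} it is applied along a subspace that moves with the state and with the leader.

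\appendix

\section{Proof of Lemma \ref{lem:ctrb} and Theorem \ref{thm:final}}\label{app:final}

We derive the lateral equations, verify controllability, bound the remainder $d$, and then show that the corridor is invariant. In Appendices \ref{app:final} and \ref{app:static}, $C$ denotes constants that depend only on $X_0,X_1,Y_0,q,K,P,B$.

\subsection{Lateral equations}\label{app:lateral}

Let $\Delta=\tu-w$. By \eqref{eq:x},
\begin{equation}
\Delta=-r_\e y+u_\p(1-\cos\theta)+v_\p\sin\theta .
\label{eq:Delta}
\end{equation}
Substituting $u_\p=u_\e+w+\Delta$ and solving for $\Delta$ gives
\begin{equation}
|\Delta|\le C\bigl(|y|+|\theta|+|w|\theta^2+|\tv|\bigr)\qquad\text{for }|\theta|\le1 .
\label{eq:Dbound}
\end{equation}
By \eqref{eq:y}, \eqref{eq:v} and \eqref{eq:xi},
\begin{align*}
\dot y&=-r_\e x+\tv+u_\p\sin\theta-v_\p(1-\cos\theta),\\
\dot\xi&=Y_0\tv-X_1\dot u_\e\theta-X_1\dot r_\e x+X_1r_\e\Delta+X_1(w+\Delta)\tr .
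\end{align*}
Insert $\tv=\xi+X(u_\e)\theta+X_1r_\e x$, and use \eqref{eq:Delta} in the term $X_1r_\e\Delta$. This gives \eqref{eq:lat} with
\begin{equation}
\begin{aligned}
N_y&=\Delta\,\theta+u_\p(\sin\theta-\theta)-v_\p(1-\cos\theta),\\
N_\xi&=X_1\Delta\,\tr+X_1r_\e\bigl[u_\p(1-\cos\theta)+\tv\sin\theta+v_\e(\sin\theta-\theta)\bigr].
\end{aligned}
\label{eq:N}
\end{equation}

\subsection{Controllability (Lemma \ref{lem:ctrb})}

The first, fifth and sixth components of $(zI-A)^{-1}e_4$ are
\[
\frac{1}{z(z+1)(z-1)(z-2)},\qquad
\frac{X_1}{(z+1)(z-q+1)},\qquad
\frac{(1+X_1)z-q+1}{z(z+1)(z-q+1)(z-q)} .
\]
The last numerator equals $1+qX_1\ne0$ at $z=q$. Hence $(zI-A)^{-1}e_4$ has the six poles $-1,0,1,2,q-1,q$, which are distinct because $2<q<3$. An uncontrollable pair would give at most five. Choose $K$ so that $A+e_4K+4I$ is Hurwitz, take a Lyapunov matrix for it, and scale that matrix so that $P\succeq I$. This gives \eqref{eq:lmi}. \hfill$\square$

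\subsection{Remainder and Lyapunov inequality}

\begin{lemma}\label{lem:rem}
Let $x<0$, $w>0$, $s\le1$ and $W\le\sigma$. Then, under \eqref{eq:law},
\begin{equation}
|y|\le C|x|(W+s),\qquad|E|\le Cw,\qquad|a|+|b|\le Cw/s .
\label{eq:sizes}
\end{equation}
There is a constant $C_0$ of the same kind as $C$ such that, along a closed-loop solution that satisfies these conditions,
\begin{equation}
s\dot W\le-4W+C_0\bigl[s^3+(s+W)W\bigr]\qquad\text{almost everywhere.}
\label{eq:Wdot}
\end{equation}
\end{lemma}

\begin{proof}
Take $\varphi_1,\varphi_2$ at the minimizer $\zeta^\ast$ in \eqref{eq:proj}. We have $|Z^\ast|\le W\le1$ and $W\le|x|\le sw$. Therefore
\[
|\theta|\le W\le sw,\qquad|\tr|\le W/s\le w,\qquad|I_1|,|\varphi_1|\le s^2w,\qquad|I_2|,|\varphi_2|\le s^3w .
\]
By \eqref{eq:hat} and \eqref{eq:Z}, and then by \eqref{eq:xi} and \eqref{eq:Dbound},
\[
|\xi|\le Cw(W+s^2),\qquad|y|\le Csw(W+s),\qquad|\tv|+|\Delta|\le Cw(W+s).
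\]
With $sw=q|x|$ and $|b|\le CW/s^2$, these bounds give \eqref{eq:sizes}.

Next, $|u_\p|+|v_\p|\le C(1+w)$ and $(1+w)\theta^2\le wW(s+W)$. Hence \eqref{eq:N} gives
\[
|N_y|+s|N_\xi|\le CwW(s+W).
\]
The other terms of $d_\xi$ in \eqref{eq:hatdot} are at most $Cw(W+s^2)$, and the other terms of $d_y$ are at most $Cs^3w$. Thus
\begin{equation}
|d|_P\le C_0\bigl[s^3+(s+W)W\bigr].
\label{eq:d}
\end{equation}

Along a solution, $\zeta^\ast$, $Z^\ast$ and $W$ are locally Lipschitz in time. Fix a time at which they, $\dot u_\e$ and $\dot r_\e$ are differentiable. Let $\varphi_1,\varphi_2$ solve \eqref{eq:chain} with $\zeta=\zeta^\ast$ at that time. The corresponding $Z$ obeys \eqref{eq:normal}. At the fixed time, $Z^\ast-Z=G(\zeta^\ast-\zeta)$ vanishes and has derivative $G(\dot\zeta^\ast-\dot\zeta)$. Since $G^\top PZ^\ast=0$, that derivative does not contribute to the derivative of $W^2$. By \eqref{eq:lmi},
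\[
sW\dot W=Z^{\ast\top}P\bigl[(A+e_4K)Z^\ast+d\bigr]\le-4W^2+W|d|_P .
\]
With \eqref{eq:d}, this is \eqref{eq:Wdot} where $W>0$. Where $W=0$, the nonnegative function $W$ has derivative zero, and \eqref{eq:Wdot} holds as well.
\end{proof}

By \eqref{eq:profile} and \eqref{eq:sizes}, a solution with $s\le1$ and $W\le\sigma$ stays in a compact subset of the domain of \eqref{eq:law} as long as $s$ is bounded away from zero. It is therefore unique, and it can be continued until $s=0$ or until $W\le\sigma$ fails.

\subsection{Invariance of the corridor and order of arrival}

Choose $\eps^\ast\le1/2$ with
\begin{equation}
C_0\bigl((\eps^\ast)^{2/3}+2\eps^\ast\bigr)\le\tfrac12 .
\label{eq:epsstar}
\end{equation}
By \eqref{eq:profile}, $s\dot\sigma=-q\sigma(1-\sigma)\ge-3\sigma$. Hence $s^3/\sigma$ is nonincreasing, so $s^3\le\eps^2\sigma$ persists and $s\le\eps^{2/3}$.

On the maximal interval on which $W<2\eps\sigma$, \eqref{eq:Wdot} and \eqref{eq:epsstar} give $s\dot W\le-\frac72W+C_0s^3$. Equivalently,
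\begin{equation}
s\,\frac{d}{dt}\Bigl(\frac{W}{s^3}\Bigr)\le-\frac12\,\frac{W}{s^3}+C_0 .
\label{eq:ratio}
\end{equation}
Thus $W/s^3\le\max\{W_0/s_0^3,2C_0\}$. Both numbers are at most $\eps\sigma_0/s_0^3$, the second because $2C_0\le1/\eps$ and $s_0^3\le\eps^2\sigma_0$. Since $s^3/\sigma$ is nonincreasing,
\begin{equation}
W\le\eps\sigma_0(s/s_0)^3\le\eps\sigma .
\label{eq:Wfinal}
\end{equation}
The maximal interval is therefore $[t_0,T)$, and the solution stays in $\cC_\eps$.

By \eqref{eq:Wfinal}, \eqref{eq:profile} and \eqref{eq:sizes},
\[
|\theta|\le\eps|x_0|(s/s_0)^3=\eps|x|(s/s_0)^{3-q},\qquad|y|\le C\eps^{2/3}|x|\,(s/s_0).
\]
Since $q\alpha\le3-q<1$ and $x/x_0=(s/s_0)^q$, this proves \eqref{eq:claim1}. The bounds \eqref{eq:sizes}, with $w\le w/s=(w_0/s_0)(s/s_0)^{q-2}$, prove \eqref{eq:claim2}. The convergence of the inputs follows from \eqref{eq:inputs}. \hfill$\square$

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

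The claims are immediate for $E(0)=0$, so let $E(0)\ne0$. We first apply the entry law \eqref{eq:entry}, with $b=-2\theta-2\tr$, at all states, and show that this motion reaches $\cC_\eps$. The closed-loop solution coincides with it until it first meets $\cC_\eps\cup\{0\}$. Throughout, $\ell\le1/4$ and $\Omega\ge1/\ell$.

\emph{Alignment.} The yaw law gives $\dot H=-H$. Thus \eqref{eq:align} acts for the time $\ln^+(\Omega H(0))$, and $H\le1/\Omega$ afterwards. During that time $\tu,\theta,\tr$ are bounded in terms of $|E(0)|$. Equation \eqref{eq:v} is linear in $\tv$, and
\begin{equation}
\Bigl|\frac{d}{dt}|(x,y)|\Bigr|\le|\tu|+|\tv|+2B|\theta| .
\label{eq:range}
\end{equation}
So $|E|$ is bounded by a nondecreasing function of $|E(0)|$.

\emph{Growth of the lateral error.} Let $H\le1/\Omega$ and $\Lambda=R+n$. Then
\[
|\theta|\le1/\Omega\le\ell\le\Lambda,\qquad|\tr|\le2/\Omega,\qquad|w|\le\Omega\Lambda .
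\]
By \eqref{eq:xi} and \eqref{eq:Dbound}, $|\tv|+|\Delta|\le C\Lambda$, and hence $|u_\p|+|v_\p|+|E|\le C\Omega\Lambda$. In \eqref{eq:lat} and \eqref{eq:N}, each of $w,u_\p,v_\p$ is multiplied by a factor of size at most $C/\Omega$. Therefore
\begin{equation}
|\dot n|\le C_1(R+n),
\label{eq:ndot}
\end{equation}
with $C_1\ge1$ independent of $\ell$ and $\Omega$. Under \eqref{eq:drop} and \eqref{eq:ahead}, $\Lambda$ thus grows at most exponentially. From now on $\Omega\ge4C_1/\ell$.

\emph{Dropping astern.} Under \eqref{eq:drop}, let $m=x+p$, and let a prime denote the derivative with respect to $\Omega t$. Then
\[
m'=-|m|-n\le-\ell,\qquad x'=m-x .
\]
So $m\le-\ell$ after a finite time. From then on, $\mu_1=x/m$ and $\mu_2=n/|m|$ satisfy
\[
\mu_1'=1-(2+\mu_2)\mu_1,\qquad\mu_2'=\frac{n'}{|m|}-\mu_2(1+\mu_2).
\]
Three things happen in turn.
\begin{enumerate}
\item Since $\mu_1'\ge1$ for $\mu_1\le0$ and $\mu_1'\le-1$ for $\mu_1\ge1$, the ratio $\mu_1$ enters $[0,1]$ and stays there. Then $|m|/2\le R\le|m|$.
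\item By \eqref{eq:ndot}, $\mu_2'\le(1+\mu_2)(\ell/4-\mu_2)$. So $\mu_2$ enters $[0,\ell/2]$ and stays there.
\item Then $\mu_1'\ge1/4$ for $\mu_1\le1/3$, so $\mu_1$ enters $[1/3,1]$.
\end{enumerate}
At that point $x<0$, $\lambda=1-1/\mu_1\in[-2,0]$, and $n\le\ell|m|/2\le\ell R$. Hence $E\in\cS$. Since $|\mu_1|,\mu_2\le\Lambda/\ell$, each waiting time is bounded by a nondecreasing function of $|E(0)|$.

In $\cS$ we have $\ell\le n\le4\ell R$, so $R\ge1/4$ and $|x|\ge R/\sqrt5$. Thus $\cS$ is closed, and the motion has a first time in it.

\emph{Coming ahead.} Under \eqref{eq:ahead}, $\dot R=0$ and $\dot\lambda=\Omega(1+\lambda^2)$. In $\cS$ we have $n\le R$, so
\[
\frac{d}{dt}\bigl[n-\ell(3+\lambda)R\bigr]\le(2C_1-\ell\Omega)R<0 .
\]
The motion therefore stays in $\cS$ until $\lambda=1$, which takes at most the time $3/\Omega$. At that moment
\[
w=\Omega|x|,\qquad s=q/\Omega\le3\ell,\qquad|x|=R/\sqrt2\ge1/6,\qquad|y|+|\xi|\le8\ell|x| .
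\]
Hence $\sigma\ge1/7$. By \eqref{eq:hat}, \eqref{eq:I} and \eqref{eq:Z}, $W\le|Z^\circ|_P\le C_2\ell$, with $C_2$ independent of $\ell$ and $\Omega$. Choose $\ell^\ast\le1/4$ with $C_2\ell^\ast\le\eps/7$ and $(3\ell^\ast)^3\le\eps^2/7$. Then $E\in\cC_\eps$.

\emph{Switch to the final approach.} Let $t^\ast$ be the infimum of the times at which $E\in\cC_\eps\cup\{0\}$. Suppose first that $E(t^\ast)\ne0$. There are times $t_j\ge t^\ast$ with $t_j\to t^\ast$ and $E(t_j)\in\cC_\eps$. The bound $|E|\le Cw$ in \eqref{eq:sizes} gives $w(t^\ast)>0$. So $x$ is increasing near $t^\ast$, and $x(t^\ast)\le x(t_j)<0$ for large $j$. The other two conditions in \eqref{eq:corridor} pass to the limit, and $E(t^\ast)\in\cC_\eps$.

Theorem~\ref{thm:final} now gives docking at some $T\le t^\ast+1$, with bounded inputs and arrival with order $\alpha$. During the approach, $|E|\le Cw\le Cw(t^\ast)$.

Suppose instead that $E(t^\ast)=0$, and set $T=t^\ast>0$. Since $\dot H=-H$ and $H(T)=0$, we have $\theta\equiv\tr\equiv0$. Just before $T$ the law is \eqref{eq:drop}, because $R\ge1/4$ in $\cS$. Hence $a\to-\Omega^2\ell$ and
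\[
x=-\bigl(\Omega^2\ell/2+o(1)\bigr)(T-t)^2 .
\]
With $\theta\equiv0$, \eqref{eq:lat} is linear in $(y,\xi)$, is driven by $x$, and has zero terminal values. So $y=O((T-t)^3)=O(|x|^{3/2})$, and the hull again arrives with order $\alpha$.

In both cases \eqref{eq:sclaim} follows from the bounds above. The laws are used in the order \eqref{eq:align}, \eqref{eq:drop}, \eqref{eq:ahead}, \eqref{eq:law}, $\tau=\tau^\e$, possibly with omissions. Each gives a locally Lipschitz equation, so the solution is unique. \hfill$\square$

\section{Proof of Theorem \ref{thm:timer}}\label{app:timer}

Consider one attempt and a leader with bound $B$. The constants $C$ may now depend also on $D$, but not on $\Gamma$, $h_0$ or the initial error.

\emph{Alignment.} By \eqref{eq:stage1}, \eqref{eq:v} and \eqref{eq:range}, on $[0,t_1]$ the quantity $|E|+|\tau-\tau^\e|$ is bounded by a class-$\mathcal K_\infty$ function of $|E(0)|$. So is $\varrho$. On $[D/2,t_1]$ we have $\tu=\theta=\tr=0$ and $\dot{\tv}=Y_0\tv$. Hence
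\[
|E(t_1)|+|w(t_1)|\le C\varrho\le CL .
\]

\emph{Entry.} Rescale $[t_1,t_2]$ to unit length. The data \eqref{eq:hermite} are then of size at most $CLh^2$, so
\[
|\Pi^{(j)}|\le CLh^{2-j},\qquad j=0,\dots,4 .
\]
Use \eqref{eq:hat} with $I_2=\Pi$, $I_1=\dot\Pi$ and $\varphi_1=\varphi_2=0$. These satisfy \eqref{eq:chain}, because $x=\ddot\Pi$ and $\theta\equiv0$. By \eqref{eq:hatdot},
\[
|\dot{\hat\xi}|\le C\bigl(|\hat\xi|+|\hat y|+Lh\bigr),\qquad|\dot{\hat y}|\le|\hat\xi|+CLh^2,
\]
and the values at $t_1$ are at most $C\varrho$. Gronwall's inequality on an interval of length $h\le1$, followed by one more integration of the second inequality, gives
\[
|\hat\xi|\le C(\varrho+Lh^2),\qquad|\hat y|\le C(\varrho+Lh^3).
\]
In particular, $|E|+|a|\le CL/h^2$ on $[t_1,t_2]$. By \eqref{eq:hermite}, at $t_2$ the functions $I_1,I_2$ agree with \eqref{eq:I}, and $sw=qL$. Therefore
\begin{equation}
W(t_2)\le|Z^\circ(t_2)|_P\le C_3\bigl(\varrho/L+h^3\bigr),
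\label{eq:Wentry}
\end{equation}
with a constant $C_3=C_3(B,D)$.

\emph{Parameters that exclude an abort.} With $\eps^\ast=\eps^\ast(B)$, choose $\Gamma(B,D)\ge1$ and $h_0(B,D)\le\min\{1,D/4\}$ so that
\begin{equation}
C_3\bigl(1/\Gamma+h_0^3\bigr)\le\eps^\ast/2,\qquad h_0^3\le(\eps^\ast)^2/2 .
\label{eq:params}
\end{equation}
Let $\mu=\min\{1,\sqrt\varrho\}$. By \eqref{eq:scale},
\[
\sigma(t_2)=\frac{L}{1+L}\ge\frac\mu2,\qquad\frac\varrho L\le\frac\mu\Gamma,\qquad h^3\le h_0^3\,\mu .
\]
With \eqref{eq:Wentry} and \eqref{eq:params}, this gives $E(t_2)\in\cC_{\eps^\ast}$. By Theorem~\ref{thm:final}, $W\le\eps^\ast\sigma<\sigma$ until docking, and the attempt is not aborted.

\emph{Attempts with arbitrary parameters.} As long as the final approach runs, $s\le1$ and $W<\sigma$, so Lemma~\ref{lem:rem} applies. With \eqref{eq:profile} it gives $|E|+|a|+|b|\le Cw/s\le CL/h^2$. By \eqref{eq:scale},
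\[
L/h^2\le2\Gamma h_0^{-2}\bigl(\varrho+\varrho^{1/10}\bigr).
\]
By \eqref{eq:inputs}, on the whole attempt $|E|+|\tau-\tau^\e|$ is therefore bounded by a class-$\mathcal K_\infty$ function of the error at its start. This holds whether or not the attempt is aborted. At an abort $x<0$, so the next attempt starts from a nonzero error.

If the attempt is not aborted, then $s+W\to0$ as $t\uparrow D$. By \eqref{eq:Wdot}, inequality \eqref{eq:ratio} holds near $D$, so $W=O(s^3)$. Also $s^3/\sigma\to0$, since $q<3$. The state thus lies in $\cC_{\eps^\ast}$ at some time before $D$. Theorem~\ref{thm:final} gives docking at the end of the attempt, arrival with order $\alpha$, and $\tau-\tau^\e\to0$.

\emph{The sequence of attempts.} A leader with bound $B$ also has every bound $j\ge B$. So attempt $j=\lceil B\rceil$, if it is reached, is not aborted. There are at most $\lceil B\rceil$ attempts, and their total duration is less than $\sum_{j\ge1}2^{-j}\bar T=\bar T$. This proves \eqref{eq:tclaim1}. Composing their finitely many class-$\mathcal K_\infty$ bounds proves \eqref{eq:tclaim2}. \hfill$\square$

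\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

Let $\chi=\tv-X(u_\p)\theta-X_1r_\e x$. By \eqref{eq:v},
\[
\dot\chi=Y_0\tv+X_1r_\e\Delta-X_1\dot u_\p\theta-X_1\dot r_\e x .
\]
Near $T$ the speeds and $\dot u_\p$ are bounded, and $\Delta=O(|y|+|\theta|)$ by \eqref{eq:Delta}. Since $|y|+|\theta|=o(|x|)$, this equation and \eqref{eq:y} give
\begin{equation}
\dot\chi=Y_0\chi+g_1x+o(|x|),\qquad\dot y=\chi+c_1x+o(|x|)\qquad\text{as }t\uparrow T .
\label{eq:chi}
\end{equation}

\emph{Part (a).} Let $J(t)=\int_t^T|x|$. Since $\chi(T)=y(T)=0$ and $x<0$, integrating \eqref{eq:chi} backward gives first $\chi=O(J)$ and then
\[
y=\bigl(c_1(T)+o(1)\bigr)J,\qquad c_1(T)=(X_1-1)r_\e(T)\ne0 .
\]
Suppose that $y=O(|x|^{3/2})$. Then $-\dot J=|x|\ge cJ^{2/3}$ near $T$, for some $c>0$. Integration gives $J\ge(c/3)^3(T-t)^3$.

On the other hand, $\tau_u-\tau_u^\e\to0$ and $E\to0$ imply $\dot{\tu}\to0$, so $\tu=o(T-t)$. Since $w\to0$, also $x=o(T-t)$, and hence $\Delta=o(T-t)$. Thus $w=\tu-\Delta=o(T-t)$. It follows that $x=o((T-t)^2)$ and $J=o((T-t)^3)$, a contradiction.

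\emph{Part (b).} Suppose that $|\dot x|\le k|x|$ for large $t$. Let $t_j=(\pi/2+2\pi j)/\omega$, and for $t\in[-1,1]$ set
\[
(x_j,y_j,\chi_j)(t)=\frac{(x,y,\chi)(t_j+t)}{|x(t_j)|}.
\]
By periodicity, the shifted coefficients $c_1$ and $g_1$ do not depend on $j$. The scaled functions satisfy \eqref{eq:chi} with remainders that tend to zero uniformly. The $x_j$ are uniformly bounded and uniformly Lipschitz, $x_j(0)=-1$, and $y_j\to0$ uniformly.

The first equation gives $\chi_j(t)=e^{Y_0t}\chi_j(0)+O(1)$, and the second gives $\int_0^1\chi_j=O(1)$. So the $\chi_j$ are also uniformly bounded and uniformly Lipschitz. Along a subsequence, $(x_j,\chi_j)$ converges uniformly to a pair $(\bar x,\bar\chi)$ with
\[
\dot{\bar\chi}=Y_0\bar\chi+g_1\bar x,\qquad\bar\chi=-c_1\bar x,\qquad\bar x(0)=-1 .
\]
At $t=0$, the shifted yaw rate vanishes and its derivative is $\dot r_\e=-r_0\omega\ne0$. The second relation gives $\bar\chi(0)=0$ and $\dot{\bar\chi}(0)=\dot c_1(0)=(X_1-1)\dot r_\e$. The first gives $\dot{\bar\chi}(0)=-g_1(0)=X_1\dot r_\e$. Hence $\dot r_\e=0$, a contradiction. \hfill$\square$

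\end{document}
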